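# A Square-Root Law for the Regulation Error of Virtual Power Plants with Gradient-Based Resources

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the worst-case regulation error of a broadcast-controlled virtual power plant grows with its size. We consider $N$ distributed energy resources (DERs) on a linearized feeder, with private costs and limits, that take projected-gradient steps in response to broadcast multipliers. The net request and the DER data each drift by at most $\sigma$ per step in aggregate, and $n\le N/4$ DERs are guaranteed to be unsaturated near the optimal price. We prove that every aggregator can be forced to miss the feeder-head setpoint by at least $\sigma\sqrt{N/n}/16$ infinitely often. This includes nonlinear and randomized aggregators that meter every DER and know all future loads and setpoints. We also give a controller that attains this order and accommodates voltage constraints. Its guarantee assumes well-conditioned strongly convex costs, local quadratic growth of the dual function, instantaneous DERs, operating sets that are fixed or are drifting intervals, and an optimal initial point. If DER limits may jump and only the feeder head is measured, the worst-case error is at least linear in $N/n$.**

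Distribution systems, virtual power plants, optimization with feedback, lower bounds.

## I. Introduction

A feeder that sells regulation must keep the power at its head close to a moving setpoint. Dall'Anese, Guggilam, Simonetto, Chen, and Dhople [1] proposed an architecture for this task. An aggregator measures the feeder and broadcasts multipliers, and each DER takes a projected-gradient step based on its own cost and limits. They observe that a participation-factor rule must be tuned to the number of participating DERs, whereas their stepsize is computed from fixed problem parameters.

We ask what it costs not to know how many DERs will respond. A price increase may move a few DERs, or it may cross the marginal cost of many idle ones. An aggregator that raises the price cautiously falls behind a ramp, and one that raises it quickly overshoots. We show that the best compromise has error of order $\sqrt N$, and that redesigning the aggregator alone, with a retuned stepsize, achieves it. Table I summarizes the results.

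TABLE I. Worst-case feeder-head error per unit drift, with all parameters except $N$ fixed.

| Setting | Error | Where |
|---|---|---|
| Bound implied by [1, Thm. 1], relative to the regularized optimum | $O(N^{3/2})$ | Remark 1 |
| Controller of [1] with its certified stepsize | $\Omega(N)$ | Remark 1 |
| **Best aggregator, gradient DERs, Assumptions 1–3** | $\Theta(\sqrt N)$ | Theorems 1 and 2 |
| Any output-feedback aggregator, gradient DERs, limits may jump | $\Omega(N)$ | Proposition 1 |
| Any deterministic protocol without an uplink, limits may jump | $\Omega(\log N/\log\log N)$ | Proposition 2 |

The analyses in [1]–[3] bound the distance to a regularized optimizer, and [3] also bounds time-averaged constraint violations. Converting a distance into an instantaneous feeder-head error loses a factor $\sqrt N$. Even the faster contraction of extrapolated methods [4] yields only $O(N)$ by that route. We avoid the loss by bounding the increments of the iterates. The controller in [5] enforces constraints through a quadratic program that uses the DER limits. Safe pricing methods [6] keep costs private, but treat static one-sided constraints.

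The closest lower bound is due to Madden, Becker, and Dall'Anese [7], who show that tracking error grows with the square root of the condition number. Their construction is infinite-dimensional and applies to methods that stay in the span of past gradients. The rate limits in [8], [9] concern linear algorithms. Theorem 1 uses a single scalar multiplier and places no restriction on how it is computed. The obstruction is that every trial price is physically executed. The cost of probing for an unknown threshold has also been studied in congestion control [10].

The matching controller combines the extrapolation of Chambolle and Pock [4], in its forward-step form [11], with a moving proximal center in the spirit of [12]. Its analysis uses the metric of He and Yuan [13]. To our knowledge, the lower bounds and the $O(\sqrt N)$ bound on instantaneous violations are new.

Section II gives the model. Section III states the main results, Section IV treats limits that jump, and Section V concludes. All proofs are in the Appendix.

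## II. Preliminaries

### A. Feeder and DER Model

DER $i\in\{1,\dots,N\}$ has output $x_i$, which is either an active power or an active-reactive pair. At step $k$ it has a cost $f_i^k$ and a nonempty closed convex operating set $\mathcal Y_i^k$. Write $f^k=\sum_i f_i^k$ and $\mathcal Y^k=\prod_i\mathcal Y_i^k$. Norms are Euclidean, and $\|z\|_Q^2=z^{\mathsf T}Qz$.

The linearized feeder is
$$y^k=Kx^k-b^k. \tag{1}$$
The first entry of $y^k$ is the feeder-head error $P^k_{0,\rm set}-P_0^k$. The other $M$ entries are monitored voltages. Loads and setpoints enter through $b^k$. Units are chosen so that the column block $K_i$ of each DER satisfies $\|K_i\|\le1$, and hence $\|K\|\le\sqrt N$.

With $\mathcal C=[-E,E]\times[V^{\min},V^{\max}]^M$, the target dispatch $x^{*,k}$ solves
$$\min_{x\in\mathcal Y^k} f^k(x)\quad\text{subject to}\quad Kx-b^k\in\mathcal C. \tag{2}$$
Let $S(d)=\max_{y\in\mathcal C}d^{\mathsf T}y$. The Lagrangian and the dual function are
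$$\mathcal L^k(x,d)=f^k(x)+d^{\mathsf T}(Kx-b^k)-S(d),\qquad q^k(d)=\min_{x\in\mathcal Y^k}\mathcal L^k(x,d).$$

The aggregator broadcasts a vector $p^k$, and each DER applies
$$x_i^{k+1}=\mathrm{proj}_{\mathcal Y_i^k}\big\{x_i^k-\alpha\big(\nabla f_i^k(x_i^k)+K_i^{\mathsf T}p^k\big)\big\}. \tag{3}$$
This is step (12e) of [1] for DERs that reach their commands within one step. Any primal regularization is counted as part of the cost. Unless stated otherwise, $x^0=x^{*,0}$.

### B. Scenarios and Aggregators

A *scenario* is a sequence $(f^k,\mathcal Y^k,b^k)_{k\ge0}$. Fix $\sigma,h,R>0$ and $L\ge1$.

*Assumption 1.* Each $f_i^k$ is twice continuously differentiable, with $I\preceq\nabla^2f_i^k\preceq LI$ everywhere. □

*Assumption 2.* For all $k$, $\|b^{k+1}-b^k\|\le\sigma$. There are $\delta_i\ge0$ with $\sum_i\delta_i\le\sigma$ such that $\|\nabla f_i^{k+1}-\nabla f_i^k\|\le\delta_i$ everywhere. Each $\mathcal Y_i^k$ is either constant in $k$, or an interval whose endpoints move by at most $\delta_i$ per step. □

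*Assumption 3.* Each $q^k$ has a maximizer $d^{*,k}$, and $q^k(d^{*,k})-q^k(d)\ge\frac h2\|d-d^{*,k}\|^2$ whenever $\|d-d^{*,k}\|\le R$. □

The lower bounds use only the *single-constraint case*. Here $M=0$, $E=0$, the outputs are scalar, and
$$y^k=\textstyle\sum_i x_i^k-r^k,$$
where $r^k$ is the load minus the setpoint. We call $\lambda^k=-p^k$ the price. In this case Assumption 3 holds with $h=n$ if $n$ DERs with unit cost curvature have unsaturated best responses at all prices within $R$ of the optimal price.

An *aggregator* is any measurable rule, possibly randomized, for choosing $p^k$. It knows the parameters above and the data at time $0$. We distinguish two levels of further information:

- An *output-feedback* aggregator sees $y^0,\dots,y^k$.
- An *informed* aggregator sees all individual outputs $x^0,\dots,x^k$ and the entire sequence $(b^j)_{j\ge0}$.

Neither is told the later costs or limits.

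## III. The Square-Root Law

### A. Lower Bound

The lower bound allows a more general DER response than (3):
$$x_i^{k+1}=\mathrm{proj}_{\mathcal Y_i^k}\big\{x_i^k+\psi\big(\lambda^k-(f_i^k)'(x_i^k)\big)\big\}. \tag{4}$$
Call $\psi$ *admissible* if it is nondecreasing and 1-Lipschitz, $\psi(0)=0$, and $\psi(jg)\le j\psi(g)$ for all $g\ge0$ and integers $j\ge1$. The choice $\psi(g)=\alpha g$ with $0<\alpha\le1$ gives (3). For the unit-curvature costs used below, the class also contains exact best responses, proximal steps, and their ramp-limited versions.

*Theorem 1:* Let $n\ge1$ and $N\ge4n$ be integers, let $R<\infty$, and let the DERs follow (4) with an admissible $\psi$. For every informed aggregator there is a single-constraint scenario with compact operating sets, satisfying Assumptions 1–3 with $L=1$ and $h=n$, in which
$$|P_0^k-P_{0,\rm set}^k|\ \ge\ \frac{\sigma}{16}\sqrt{\frac Nn}\quad\text{for infinitely many }k. \tag{5}$$
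For a randomized aggregator, (5) holds almost surely. The drift rates $\delta_i$ can be taken arbitrarily small. □

To see the mechanism, suppose that the error must stay below $U$. Idle DERs may be waiting just above the highest recent price. The aggregator can therefore raise the speed of each moving DER by only about $U/N$ per step. The $n$ moving DERs then need about $\sigma N/(nU)$ steps to match a ramp of slope $\sigma$. Meanwhile they fall behind by about $\sigma^2N/(nU)$, which must not exceed $U$.

An aggregator could try to escape by probing high prices before the ramp. The proof blocks this with a second group of DERs that makes such probes violate the tolerance.

### B. Proposed Algorithm

Set
$$\alpha=\tfrac12\min\Big\{\frac1L,\sqrt{\frac hN}\Big\},\qquad\beta=\frac\alpha h,\qquad\varrho=\frac{4\sigma}h. \tag{6}$$
The aggregator stores a multiplier $d^k$ and a center $\bar d^k$.

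**[S1]** Measure $y^k$ and form $\zeta^k=(1-\alpha)d^k+\alpha\bar d^k+\beta y^k$.

**[S2a]** Update the multiplier:
$$d^{k+1}=\zeta^k-\beta\,\mathrm{proj}_{\mathcal C}\{\zeta^k/\beta\}. \tag{7a}$$

**[S2b]** Move the center toward the multiplier by at most $\varrho$:
$$\bar d^{k+1}=\bar d^k+\mathrm{proj}_{\{u:\|u\|\le\varrho\}}\{d^{k+1}-\bar d^k\}. \tag{7b}$$

**[S3]** Broadcast $p^k=2d^{k+1}-d^k$. Each DER applies (3).

This is an output-feedback aggregator with one measurement and one broadcast per step. The multiplier leaks toward a moving center instead of toward zero, so the target is the unregularized problem (2).

### C. Tracking Guarantee

The drift of the optimal multiplier need not be assumed, because it follows from the drift of the data.

*Lemma 1:* Under Assumptions 1–3 with $R>2\sigma/h$, one has $\|d^{*,k+1}-d^{*,k}\|\le2\sigma/h$. □

*Theorem 2:* Let Assumptions 1–3 hold with $R\ge200\sigma/(\alpha h)$, for any number $M$ of voltage constraints. Start from $x^0=x^{*,0}$ and $d^0=\bar d^0=d^{*,0}$. Then, for all $k$,
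$$\mathrm{dist}(y^k,\mathcal C)\le\frac{200\sigma}\alpha=400\,\sigma\max\Big\{L,\sqrt{\frac Nh}\Big\}, \tag{8}$$
$$\|x^{k+1}-x^{*,k}\|\le\Big(1+\frac{210}{\sqrt h}\Big)\frac\sigma\alpha. \tag{9}$$
If $y^k$ is measured with an error of norm at most $e$, the statement holds with $\sigma+2e$ in place of $\sigma$ in (6), (8), (9), and the condition on $R$. □

The two theorems together determine the optimal order.

*Corollary 1:* Consider single-constraint scenarios satisfying Assumptions 1–3 with $h=n\le N/4$, $L\le\sqrt{N/n}$, and $400\sigma\sqrt N/n^{3/2}\le R<\infty$. Let $E^\star$ be the infimum, over aggregators and stepsizes $\alpha\in(0,1]$ in (3), of the worst-case value of $\limsup_k|P_0^k-P^k_{0,\rm set}|$. Then
$$\frac{\sigma}{16}\sqrt{\frac Nn}\ \le\ E^\star\ \le\ 400\,\sigma\sqrt{\frac Nn},$$
both for output-feedback and for informed aggregators. □

Thus perfect forecasts of loads and setpoints, together with metering of every DER, improve the worst case by at most a constant factor.

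*Remark 1 (comparison with [1]).* In the single-constraint case the constant $G$ of [1] is $\sqrt N$, so its constant $B$ is at least $20N$. For fixed regularization parameters $\nu,\epsilon$, the best tracking bound in [1, Thm. 1] is of order $N$ times the drift of the optimizer. At the feeder head this gives order $N^{3/2}$.

Linear growth actually occurs under the stepsize condition of [1]. That condition forces $\alpha<\nu/(10N)$ and, for unit-curvature costs, $\alpha(1+\nu)<1$. Take $n$ DERs with cost $x^2/2$ and wide limits, fix the others at zero, and start a ramp of slope $\sigma$ from rest. If the error stays below $U$, the price is at most $\alpha UT$ during the first $T$ steps. Hence
$$\sigma T-U\le n\alpha UT/(1+\nu),$$
and sufficiently long ramps force $U\ge10\sigma N/n$. The participation-factor rule in [1] needs total gain $\gamma<2$ for stability when all DERs respond. Its steady error on the same ramp is $\sigma N/(\gamma n)$.

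*Remark 2 (scope).* Theorem 1 limits the interface (4), and does not apply if DERs report their limits or follow a different protocol. Theorem 2 covers fixed inverter discs. It also covers drifting boxes with separable costs, by counting each coordinate as a DER. It does not cover a disc cut by a drifting active-power limit, or DER lags.

## IV. Limits That May Jump

The drift hypothesis of [1] restricts only the motion of the optimizer. It allows unused capacity to appear suddenly, as when idle devices are plugged in. We show that the gradual motion of limits in Assumption 2 cannot be replaced by a hypothesis of that kind.

Call a single-constraint scenario *abrupt* if it satisfies Assumptions 1–3 except for the restriction on $\mathcal Y_i^k$, and if its optimal price and its optimal dispatch (in the $\ell_1$ norm) each move by at most $\sigma$ per step. Below, $R<\infty$ is arbitrary and $L=1$.

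*Proposition 1:* Let $1\le n<N$, and let the DERs follow (3) with $0<\alpha\le1$. For every output-feedback aggregator there is an abrupt scenario with $h=n$ in which, almost surely,
$$\limsup_k|y^k|\ge\frac{\sigma(N-n)}{5n}.\qquad□$$

Some growth with $N$ persists even if the DERs are redesigned. In a *protocol without an uplink*, an output-feedback aggregator broadcasts arbitrary messages. Each DER chooses $x_i^{k+1}\in\mathcal Y_i^k$ as any function of its identity, its own data so far, and the messages so far.

*Proposition 2:* Let $j\ge1$ be an integer and $N>(9j)^{3j+1}$. For every deterministic protocol without an uplink there is an abrupt scenario with $h=1$ in which $\limsup_k|y^k|\ge j\sigma$. The worst-case error is therefore at least $(\frac13-o(1))\,\sigma\log N/\log\log N$. □

## V. Concluding Remarks

Under the conditions of Corollary 1, the smallest tolerance that a fleet of gradient-based DERs can promise at the feeder head is of order $\sigma\sqrt{N/n}$. The certified tuning of [1] incurs at least order $\sigma N/n$. A redesigned aggregator closes this gap, and none can do better in order.

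The results concern the worst case, and the constants in Corollary 1 are far apart. It remains open whether DER lags change the exponent, and whether Propositions 1 and 2 are tight.

## Appendix

### A. Proof of Theorem 1

Put
$$m=\lfloor(N-n)/2\rfloor,\qquad\chi=\sqrt{m/n},\qquad T=\lceil2\chi\rceil,\qquad U=\tfrac{\sigma}{16}\sqrt{N/n}.$$
Since $m\ge N/4\ge n$, we have $\chi\ge1$ and $U\le\sigma\chi/8$. Moreover,
$$\frac4T+\frac{T+3}{\chi^2}<\frac{4\chi+4}{\chi^2}\le\frac8\chi .$$
Thus $\sigma T>U\big(4+nT(T+3)/m\big)$, and we can fix $a>2U/m$ such that
$$\sigma T>2U+ma+na\,T(T+3)/2. \tag{10}$$
Choose $\Delta>0$ with $\psi(\Delta)=a$. If none exists, then $\psi<a$ everywhere. In that case take $\Delta=1$ and skip Steps 1 and 2, because (11) below holds trivially.

*Construction.* Let $c=U/n$ and $W=R+(\sigma T+U)/n$. There are three groups:

- $n$ *flexible* DERs, with cost $x^2/2$ and set $[-W,W]$;
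- $m$ *guard* DERs, with cost $x^2/2+cx$ and set $[0,a_{\rm g}^k]$;
- $m$ *hidden* DERs, with cost $x^2/2+c_{\rm h}^kx$ and set $[0,a_{\rm h}^k]$.

A leftover DER has cost $x^2/2$ and set $\{0\}$. Members of a group always have equal outputs.

Time is divided into cycles. Each begins with $r=a_{\rm g}=a_{\rm h}=0$ and $c_{\rm h}=c$, and uses one *option* $j\in\{0,\dots,T\}$. It has four stages:

(i) With $r=0$, raise $a_{\rm g}$ to $a$ and $c_{\rm h}$ to $c+j\Delta$.

(ii) With $r=0$, raise $a_{\rm h}$ to $a$ if $j\ge1$, and leave it at $0$ if $j=0$.

(iii) Starting at the next time $k_1$, set $r^{k_1+t}=\sigma t$ for $t=0,\dots,T$.

(iv) Return all data to their initial values and hold them for one step.

The stage lengths are the same for all options, and are long enough for Assumption 2 to hold with any prescribed positive $\delta_i$. The sequence $r^k$ therefore does not depend on the options. The optimal price always lies in $[0,\sigma T/n]$. The flexible DERs make the dual function $n$-strongly concave on $[-W,W]$, so Assumption 3 holds.

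Consider first a deterministic aggregator. We claim that, after any history, some option produces an error above $U$ during the next cycle. Suppose not. Let $u^k$, $g^k$, and $\lambda^k$ be the flexible output, the guard output, and the price under option $0$.

*Step 1: the guards cap the price before the ramp.* From the start of the cycle through $k_1$, we have $|nu^k+mg^k|\le U$ and $g^k\ge0$. Hence $u^k\le c$.

We show by induction that $u^k-g^k\ge-c$ on this range. Whenever the guard output is zero, including at the start of the cycle, this follows from the error bound. If $g^{k+1}>0$, then
$$g^{k+1}-g^k\le\psi(\lambda^k-c-g^k)\le\psi(\lambda^k-u^k)\le u^{k+1}-u^k,$$
where the last inequality uses $u^{k+1}<W$. This completes the induction.

It follows that $u^k\ge-c$ and $mg^k\le2U<ma$. So during stage (ii) the guards never reach their limit $a$. Since $\psi$ is 1-Lipschitz,
$$a>g^k+\psi(\lambda^k-c-g^k)\ge\psi(\lambda^k-c).$$
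Thus $\lambda^k<c+\Delta$ throughout stage (ii).

*Step 2: the hidden DERs cap the rise of the price.* We claim that $\lambda^{k_1+t}\le c+(t+2)\Delta$ for $0\le t<T$. Otherwise, take the first violating $t$ and compare option $0$ with option $j=t+1$.

In stage (i) the hidden DERs have no capacity. From stage (ii) through time $k_1+t-1$, the prices under option $0$ are at most $c+j\Delta$. By induction on time, the hidden outputs under option $j$ stay at zero, and the two runs have identical observations and prices, through time $k_1+t$.

At that time the price exceeds $c_{\rm h}$ by more than $\Delta$. Under option $j$ every hidden output therefore jumps to $a$, while all other outputs agree with option $0$. The two errors differ by $ma>2U$, a contradiction. By admissibility,
$$\psi(\lambda^{k_1+t}-c)\le(t+2)a,\qquad0\le t<T. \tag{11}$$

*Step 3: the ramp is missed.* The map $u\mapsto u+\psi(\lambda-u)$ is nondecreasing. Hence $\max\{u^k,c\}$ grows by at most $\max\{0,\psi(\lambda^k-c)\}$ in step $k$. Since $u^{k_1}\le c$, summing (11) gives
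$$nu^{k_1+T}\le U+na\,T(T+3)/2.$$
The guards supply at most $ma$. By (10), the shortfall at time $k_1+T$ exceeds $U$. This contradiction proves the claim.

*Step 4: repetition.* Draw the options independently and uniformly. Fix the random seed of the aggregator, if it has one. Conditionally on the past, each cycle contains an error above $U$ with probability at least $1/(T+1)$. So almost surely infinitely many cycles do. By Fubini's theorem, some fixed sequence of options has this property for almost every seed. ∎

### B. Proof of Lemma 1

Let $x^k(d)$ minimize $\mathcal L^k(\cdot,d)$ over $\mathcal Y^k$. Then $\|x_i^{k+1}(d)-x_i^k(d)\|\le\delta_i$. For a fixed set this follows from strong convexity. For an interval, the minimizer is the median of the two endpoints and the unconstrained minimizer, each of which moves by at most $\delta_i$.

The function $q^{k+1}-q^k$ has gradient $K(x^{k+1}(d)-x^k(d))-(b^{k+1}-b^k)$, so it is $2\sigma$-Lipschitz. By concavity and Assumption 3, the dual gap at distance $D$ from the maximizer is at least $\frac h2D\min\{D,R\}$. Apply this to $q^k$ and $q^{k+1}$ with $D=\|d^{*,k+1}-d^{*,k}\|$, and add the two inequalities. This gives $hD\min\{D,R\}\le2\sigma D$, and the claim follows. ∎

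### C. Proof of Theorem 2

Extend the data and the state to negative times as constants. This is consistent with the algorithm because the initial point is a fixed point. The updates can be written as
$$x^{k+1}+\eta^{k+1}=x^k-\alpha\nabla f^k(x^k)-\alpha K^{\mathsf T}(2d^{k+1}-d^k), \tag{12a}$$
$$d^{k+1}+\beta\bar y^{k+1}=(1-\alpha)d^k+\alpha\bar d^k+\beta y^k. \tag{12b}$$
Here $\eta^{k+1}$ is normal to $\mathcal Y^k$ at $x^{k+1}$, and $\bar y^{k+1}=\mathrm{proj}_{\mathcal C}\{\zeta^k/\beta\}\in\partial S(d^{k+1})\subseteq\mathcal C$.

Define the increments $v^k=x^k-x^{k-1}$ and $\omega^k=\sqrt h\,(d^k-d^{k-1})$. We discount the motion that the drift of a DER's own data could explain, by setting
$$s_i^k=\max\{0,\,1-\delta_i/\|v_i^k\|\}\,v_i^k,$$
with $s_i^k=0$ if $v_i^k=0$. Then $\|v_i^k-s_i^k\|\le\delta_i$, so $\|K(v^k-s^k)\|\le\sigma$. Put
$$z^k=\begin{bmatrix}s^k\\\omega^k\end{bmatrix},\qquad\hat K=\frac{\alpha K}{\sqrt h},\qquad Q=\begin{bmatrix}I&\hat K^{\mathsf T}\\\hat K&I\end{bmatrix}.$$
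By (6), $\frac12I\preceq Q\preceq\frac32I$ and $\alpha L\le\frac12$.

*Lemma 2:* For all $k$, $\|z^k\|_Q^2\le54\sigma^2/h$. □

*Proof.* A superscript $+$ denotes time $k+1$, and no superscript denotes time $k$. Write $\nabla f^k(x^k)-\nabla f^k(x^{k-1})=Hv$, where $H$ is block diagonal and $I\preceq H\preceq LI$. Subtracting consecutive instances of (12a) gives
$$v^++\eta^+-\eta=(I-\alpha H)s+\phi-\hat K^{\mathsf T}(2\omega^+-\omega), \tag{13}$$
where
$$\phi=(I-\alpha H)(v-s)-\alpha(\nabla f^k-\nabla f^{k-1})(x^{k-1}).$$
Each block satisfies $\|\phi_i\|\le(1-\alpha)\delta_i+\alpha\delta_i=\delta_i$.

We use two sign properties. First, $(s_i^+)^{\mathsf T}(v_i^+-s_i^+)=\delta_i\|s_i^+\|$, so $(s^+)^{\mathsf T}(v^+-s^+-\phi)\ge0$.

Second, $(s_i^+)^{\mathsf T}(\eta_i^+-\eta_i)\ge0$. For a fixed set this is monotonicity of the normal cone. For an interval, suppose that $s_i^+>0$, so that $v_i^+>\delta_i$. Then $x_i^{k+1}$ is not the lower endpoint of $\mathcal Y_i^k$, and $x_i^k$ is not the upper endpoint of $\mathcal Y_i^{k-1}$. Hence $\eta_i^+\ge0\ge\eta_i$. The case $s_i^+<0$ is symmetric.

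Multiplying (13) by $s^+$ therefore yields
$$(s^+)^{\mathsf T}(s^+-s+\alpha Hs)\le-(\hat Ks^+)^{\mathsf T}(2\omega^+-\omega). \tag{14}$$

Next subtract consecutive instances of (12b) and multiply by $\sqrt h\,\omega^+$. Monotonicity of $\partial S$ gives
$$(\omega^+)^{\mathsf T}(\omega^+-\omega+\alpha\omega)\le(\omega^+)^{\mathsf T}\big(\hat Ks+\alpha\xi/\sqrt h\big), \tag{15}$$
where
$$\xi=K(v-s)-(b^k-b^{k-1})+h(\bar d^k-\bar d^{k-1}),\qquad\|\xi\|\le6\sigma.$$

With $\tilde H=\mathrm{diag}(H,I)$, the sum of (14) and (15) implies
$$2(z^+)^{\mathsf T}Q(z^+-z)+2\alpha(z^+)^{\mathsf T}\tilde Hz\le\alpha\|z^+\|^2+36\alpha\sigma^2/h.$$
The terms on the left satisfy
$$2(z^+)^{\mathsf T}Q(z^+-z)\ge\|z^+\|_Q^2-\|z\|_Q^2+\tfrac12\|z^+-z\|^2,$$
$$2(z^+)^{\mathsf T}\tilde Hz\ge\|z^+\|^2+\|z\|^2-L\|z^+-z\|^2.$$
Consequently,
$$\|z^+\|_Q^2\le(1-2\alpha/3)\|z\|_Q^2+36\alpha\sigma^2/h.$$
Since $z^0=0$, the lemma follows. ∎

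The rest of the proof has three steps.

*Step 1: small increments imply approximate optimality.* Fix $k$, and set
$$\theta=\frac{\sigma}{\alpha h},\qquad d=d^{k+1},\qquad u=d-\bar d^k,\qquad a=d^{*,k}-d.$$
Write $\nabla f^k(x^{k+1})-\nabla f^k(x^k)=H'v^+$, with $H'$ block diagonal and $I\preceq H'\preceq LI$. Define $g$ and $\rho_0$ by
$$\begin{bmatrix}-g\\\sqrt h\,\rho_0\end{bmatrix}=\frac1\alpha Az^+,\qquad A=Q-\alpha\,\mathrm{diag}(H',I).$$
Since $0\preceq A\preceq Q\preceq\frac32I$, we have $\|Az^+\|^2\le\frac32\|z^+\|_Q^2$. With $\gamma=\|g\|/\sqrt h$, Lemma 2 gives
$$\gamma^2+\|\rho_0\|^2\le81\theta^2. \tag{16}$$

Rearranging (12) gives
$$\nabla f^k(x^{k+1})+K^{\mathsf T}d+\eta^+/\alpha=g-(I-\alpha H')(v^+-s^+)/\alpha, \tag{17a}$$
$$y^k-\bar y^+=hu+(1-\alpha)\sqrt h\,\omega^+/\alpha. \tag{17b}$$
Let $\tilde x$ minimize $\mathcal L^k(x,d)-g^{\mathsf T}x$ over $\mathcal Y^k$. By (17a) and strong convexity, $\|\tilde x_i-x_i^{k+1}\|\le(1-\alpha)\delta_i/\alpha$. Together with (17b), this yields
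$$K\tilde x-b^k-\bar y^+=h(u+\rho)\quad\text{for some }\rho\text{ with }\|\rho-\rho_0\|\le\theta. \tag{18}$$
From (16),
$$\gamma\le9\theta,\qquad\|\rho\|\le10\theta,\qquad\gamma+2\|\rho\|\le(9\sqrt5+2)\theta<23\theta.$$

Strong convexity gives $q^k(d)\ge\mathcal L^k(\tilde x,d)-\|g\|^2/2$. Since $\bar y^+\in\partial S(d)$, (18) gives
$$q^k(d^{*,k})\le\mathcal L^k(\tilde x,d^{*,k})\le\mathcal L^k(\tilde x,d)+h\,a^{\mathsf T}(u+\rho).$$
Hence
$$0\le\frac{q^k(d^{*,k})-q^k(d)}h\le\frac{\gamma^2}2+a^{\mathsf T}(u+\rho). \tag{19}$$

*Step 2: the center follows the optimal multiplier.* Let $c=d^{*,k}-\bar d^k=u+a$. We prove by induction on $k$ that $\|c\|\le164\theta$. This holds at $k=0$, where $c=0$.

Substituting $u=c-a$ in (19) gives $\|a\|^2\le\gamma^2/2+(\|c\|+\|\rho\|)\|a\|$. So
$$\|a\|\le\|c\|+\|\rho\|+\gamma\le187\theta\le R.$$
Assumption 3 now applies to (19), and yields $\|a-(u+\rho)\|^2\le\|u+\rho\|^2+\gamma^2$. Since $a-u=c-2u$,
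$$\|c-2u\|\le\|u\|+23\theta. \tag{20}$$
In particular, $\|u\|\le187\theta$ and $\|c\|\le3\|u\|+23\theta$.

Note that $\varrho=4\alpha\theta\le2\theta$. By Lemma 1, the optimal multiplier moves by at most $\varrho/2$. If $\|c\|<161\theta$, the next value of $\|c\|$ is at most $161\theta+\frac32\varrho\le164\theta$.

Suppose instead that $\|c\|\ge161\theta$. Then $\|u\|\ge46\theta>\varrho$, so the center moves by $\varrho u/\|u\|$. By (20), $\|c-2u\|\le\frac32\|u\|$. Squaring gives
$$c^{\mathsf T}u\ge\tfrac14\big(\|c\|^2+\tfrac74\|u\|^2\big)\ge0.66\,\|c\|\|u\|.$$
Using $\varrho\le0.02\|c\|$, we obtain
$$\Big\|c-\varrho\frac{u}{\|u\|}\Big\|^2\le\|c\|^2-1.32\varrho\|c\|+\varrho^2\le(\|c\|-0.65\varrho)^2.$$
The decrease $0.65\varrho$ exceeds the drift $\varrho/2$. This completes the induction.

*Step 3: conclusion.* Since $\bar y^+\in\mathcal C$, (17b) and Lemma 2 give
$$\mathrm{dist}(y^k,\mathcal C)\le(187+\sqrt{108})\,\sigma/\alpha<198\,\sigma/\alpha,$$
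which proves (8).

For (9), compare the optimality conditions of $\tilde x$ and $x^{*,k}$. Use $Kx^{*,k}-b^k\in\partial S(d^{*,k})$, monotonicity of $\partial S$, and (18). With $D=\|\tilde x-x^{*,k}\|$,
$$D^2\le\|g\|D+h\,a^{\mathsf T}(u+\rho)\le9\theta\sqrt h\,D+187\cdot197\,h\theta^2.$$
Thus $D\le201\theta\sqrt h$. Adding $\|\tilde x-x^{k+1}\|\le\sigma/\alpha$ proves (9).

A measurement error adds at most $2e$ to $\|\xi\|$, at most $e/h$ to $\|\rho-\rho_0\|$, and at most $e$ to the distance from $\mathcal C$. Replacing $\sigma$ by $\sigma+2e$ absorbs all three. ∎

### D. Proof of Proposition 1

Put $U=\sigma(N-n)/(5n)$ and $\Lambda=\sigma/(2n\alpha)$. For one cycle, choose a sequence $\ell^k\in[-\Lambda,\Lambda]$ that starts and ends at $0$, has sum zero, has increments of magnitude at most $\sigma/(2N)$, and equals $\Lambda$ at some time $k_1$.

For a sign $\varsigma=\pm1$, let $r$ start at $0$ and obey $r^{k+1}-r^k=-\varsigma n\alpha\ell^k$. There are two groups:

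- $n$ DERs have cost $x^2/2+(\varsigma\ell^k-r^k/n)x$ and set $[-W,W]$, where $W=R+\sigma+U+\max_k|r^k|$.
- The other $N-n$ have cost $x^2/2+\varsigma\ell^kx$. In the *closed* variant their sets are always $\{0\}$. In the *open* variant their sets are $[-W,W]$ at time $k_1$ and $\{0\}$ otherwise.

In all four options the optimal price is $\varsigma\ell^k$, and the optimal outputs in the two groups are $r^k/n$ and $0$. The cost drifts sum to at most $\sigma$. Any concatenation of such cycles is therefore an abrupt scenario with $h=n$.

Fix the seed and the history, and suppose that all four options keep $|y^k|\le U$. In the closed variants the first group then never saturates, and (3) gives
$$y^{k+1}=(1-\alpha)y^k+n\alpha\lambda^k.$$
This recursion does not involve $\varsigma$, so $\lambda^{k_1}$ is the same for both signs. For one sign, $|\lambda^{k_1}-\varsigma\Lambda|\ge\Lambda$. For that sign, the open and closed variants differ at time $k_1+1$ by at least $(N-n)\alpha\Lambda>2U$, a contradiction. Step 4 of Appendix A completes the proof. ∎

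### E. Proof of Proposition 2

Put $U=j\sigma$, $T=3j+1$, and $W=R+\sigma T$. All costs are $x^2/2$. Between cycles, $r=0$, DER $N$ has set $[-W,W]$, and the others have set $\{0\}$.

At local time $0$ of a cycle, $r(0)=0$, DER $N$ receives the set $\{0\}$, and the members of a nonempty $\mathcal S\subseteq\{1,\dots,N-1\}$ receive $[-W,W]$. The request then moves by at most $\sigma$ per step for $T$ steps, and returns to zero at no more than that rate. The sets are then restored. Every such scenario is abrupt with $h=1$.

Fix the history, and suppose that every such cycle keeps $|y|\le U$. Let $x_i(t)$ be the output that DER $i$ would produce at time $t$ if it belonged to $\mathcal S$ and the aggregator had observed $y(t')=-\sigma t'/3$ for $1\le t'<t$. There is no uplink, so $x_i(t)$ does not depend on the rest of $\mathcal S$.

We construct nested sets $\mathcal S_0\supset\dots\supset\mathcal S_T$ in $\{1,\dots,N-1\}$ with
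$$|\mathcal S_t|=(9j)^{T-t},\qquad\sum_{i\in\mathcal S_t}|x_i(t)|\le\sigma/3\quad(t\ge1).$$
Choose $\mathcal S_0$ arbitrarily. Given $\mathcal S_{t-1}$, take any nonempty $\mathcal S\subseteq\mathcal S_{t-1}$ and set
$$r(t')=\sigma t'/3+\sum_{i\in\mathcal S}x_i(t')\quad(1\le t'<t),\qquad r(t)=\sigma t/3. \tag{21}$$
This request moves by at most $\sigma$ per step, and produces the prescribed observations before time $t$. Hence
$$\Big|\sum_{i\in\mathcal S}x_i(t)-\sigma t/3\Big|\le U.$$
Apply this separately to the members of $\mathcal S_{t-1}$ with positive and with negative $x_i(t)$. It follows that
$$\sum_{i\in\mathcal S_{t-1}}|x_i(t)|\le U+\sigma t/3+\max\{0,\,U-\sigma t/3\}\le3U.$$
Let $\mathcal S_t$ be the fraction $1/(9j)$ of $\mathcal S_{t-1}$ with the smallest $|x_i(t)|$. Its sum is at most $3U/(9j)=\sigma/3$, as required.

Finally take $\mathcal S=\mathcal S_T$, and use the first formula in (21) through time $T$. Then $|y(T)|=\sigma T/3>U$, a contradiction. So after every history some cycle has an error above $U$. Concatenating such cycles proves the result. ∎

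## References

[1] E. Dall'Anese, S. Guggilam, A. Simonetto, Y. C. Chen, and S. V. Dhople, "Optimal regulation of virtual power plants," *IEEE Trans. Power Systems*, vol. 33, no. 2, 2018.

[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

[3] A. Bernstein, E. Dall'Anese, and A. Simonetto, "Online primal-dual methods with measurement feedback for time-varying convex optimization," *IEEE Trans. Signal Processing*, vol. 67, no. 8, 2019.

[4] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging and Vision*, vol. 40, 2011.

[5] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267.

[6] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," in *IEEE Conf. Decision and Control*, 2022.

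[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optimization Theory and Applications*, vol. 189, 2021.

[8] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[9] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

[10] R. Karp, E. Koutsoupias, C. Papadimitriou, and S. Shenker, "Optimization problems in congestion control," in *IEEE Symp. Foundations of Computer Science*, 2000.

[11] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optimization Theory and Applications*, vol. 158, 2013.

[12] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, vol. 1, no. 2, 1976.

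[13] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sciences*, vol. 5, no. 1, 2012.
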